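\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\tl}{\tilde\ell}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\Jav}{J_\infty^{\mathrm{av}}}
\newcommand{\one}{\mathbf{1}}

\title{Which discounts stabilize economic model predictive control without terminal conditions, and how fast?}
\author{Claude}
\date{Autonomous unpublished manuscript}

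\begin{document}
\maketitle

\begin{abstract}
We study economic model predictive control (E-MPC) without terminal conditions in which the stage costs carry arbitrary non-increasing weights.
For strictly dissipative problems with a reachable, locally controllable, minimal optimal orbit of period $p$, practical asymptotic stability is known if the weights are sampled from a sufficiently regular discount function.
We determine exactly which weights give this guarantee for all such problems: as the horizon grows, each fixed weight must tend to one, and the decrements of the weights must become equidistributed modulo $p$, uniformly over time intervals.
Under an additional growth and cost controllability condition, we bound the size of the stabilized neighborhood by a power of the generating function of the decrements, and we give examples in which a bound of this form is attained.
In particular, an absolutely continuous discount function yields exponential convergence in the horizon for all problems of this smaller class if and only if it equals one near zero.
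For slowly varying decrements, we extend the stability guarantee to non-minimal orbits and to reachable compact optimal sets near which any two states can be connected at small cost.

\medskip\noindent\textbf{Keywords:} Economic model predictive control, periodic operation, practical asymptotic stability, convergence rates.
\end{abstract}

\section{Introduction}
An economic model predictive controller repeatedly minimizes an operating cost over a finite horizon of length $N$ and applies the first input.
Schemes without terminal conditions are attractive because the optimal mode of operation need not be known.
If this mode is a steady state, strict dissipativity and controllability imply near-optimal average performance and practical asymptotic stability \cite{G13,GS14}, and under stronger conditions the errors decay exponentially in $N$ \cite{DGSW14,GS14}.
If it is a periodic orbit, the controller may postpone its approach to the orbit forever, because the end of the horizon favors a particular phase \cite{MG16}.
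This can be avoided by a multi-step scheme that uses the period \cite{MG16}, or by a linear discount, which does not \cite{SHMA24}.
Schwenkel, Briem, M\"uller, and Allg\"ower \cite[Theorem~1]{SBMA24} proved practical asymptotic stability of a minimal orbit for the weights $\beta(k/N)$, where $\beta$ is non-increasing, Lipschitz, and piecewise continuously differentiable with $\beta(0)=1$, $\beta(1)=0$, and $\limsup_{\xi\to1}\beta'(\xi)<0$.
Their condition is only sufficient and comes without a rate.
They ask which discounts lead to exponential convergence, and they conjecture that their performance bound needs neither minimality of the orbit nor continuity of the storage function.
Later, convergence of the value functions was shown for the same discounts \cite{MSMA25}, and non-minimal orbits were stabilized with the help of terminal conditions \cite{MSMA26}.
Undiscounted schemes for more general optimal sets are treated in \cite{DA18,MKA19}.

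We strengthen the theorem of \cite{SBMA24} in three ways.
First, for the same problem class and without continuity of the storage function, we separate the two effects of a discount.
Its imbalance between the phases of the orbit only has to stay below a fixed threshold.
Below this threshold, the size of the stabilized neighborhood is governed by the weights at the beginning of the horizon (Theorem~\ref{thm:main}).
This leads to a necessary and sufficient condition on the weights for stability throughout the problem class (Theorem~\ref{thm:iff}).
Second, under a growth and cost controllability condition, we derive rates (Theorem~\ref{thm:rate}) and answer the question on exponential convergence (Corollary~\ref{cor:rates}).
For quadratic growth, the loss in average performance is $O(N^{-2})$ for $\beta(\xi)=1-\xi$, it is $O(N^{-4})$ for $\beta(\xi)=1-\xi^2$, and it is exponentially small for $\beta(\xi)=\min\{1,2-2\xi\}$.
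To our knowledge, these rates had only been seen in simulations of a steady-state example \cite{SHMA24,SBMA24}.
Third, for a class of discounts containing that of \cite{SBMA24}, we replace minimality and periodicity by a connectivity condition on the optimal set (Theorem~\ref{thm:sets}).
This includes a proof of the conjecture above.

\emph{Outline.}
The assumptions and the controller are described in Section~\ref{s:setup}, and the theorems follow in Section~\ref{s:main}.
Section~\ref{s:ex} solves two examples in closed form, and Section~\ref{s:concl} concludes.
The longer arguments are collected in Appendix~\ref{app}.

\emph{Notation.}
We write $\I_{[a,b]}$ for the integers in $[a,b]$, $\equiv$ for congruence modulo $p$, and $\one\{\cdot\}$ for an indicator. Norms are Euclidean.
The class $\Kinf$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero, and $\mathcal L$ of the non-increasing sequences with limit zero.
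A function $\gamma(r,t)$ belongs to $\KL$ if it is continuous and strictly increasing in $r$, vanishes for $r=0$, and is of class $\mathcal L$ in $t$.

\section{Problem setup}\label{s:setup}
The system $x^+=f(x,u)$ is subject to $x\in\X$ and $u\in\U$, where $\X$ and $\U$ are subsets of Euclidean spaces, and has the stage cost $\ell$.
Let $\F=\{(x,u)\in\X\times\U: f(x,u)\in\X\}$.
A \emph{trajectory} is a finite or infinite sequence of pairs $z_k=(x_k,u_k)\in\F$ with $x_{k+1}=f(z_k)$.
The average performance of an infinite trajectory is $\Jav=\limsup_{T\to\infty}\frac1T\sum_{k<T}\ell(z_k)$.
Optimal operation is described by a nonempty compact set $\Pi\subseteq\F$ and a number $\ell^\star$.
We denote by $\Pi_\X$ the projection of $\Pi$ onto $\X$, by $d(z)$ the distance of a pair to $\Pi$, and by $d(x)$ the distance of a state to $\Pi_\X$.
Thus $d(x)\le d(x,u)$.

\begin{assumption}[Continuity and compactness]\label{a:cont}
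The sets $\X$, $\U$ are compact, and $f$, $\ell$ are continuous.
\end{assumption}

\begin{assumption}[Strict dissipativity]\label{a:diss}
For some bounded $\lambda:\X\to\R$ and some $\ua\in\Kinf$, every $z=(x,u)\in\F$ satisfies
\[
\tl(z):=\ell(z)-\ell^\star+\lambda(x)-\lambda(f(z))\ge\ua(d(z)).
\]
\end{assumption}

Along a trajectory we write $\tl_k=\tl(z_k)$, and we call $\sum_k\tl_k$ its \emph{rotated cost}.

\begin{definition}[Periodic orbit]
A $p$-periodic orbit consists of pairs $\Pi(j)=(\Pi_\X(j),\Pi_\U(j))\in\F$, indexed modulo $p$, with $\Pi_\X(j+1)=f(\Pi(j))$.
It is \emph{minimal} if its $p$ states are distinct.
\end{definition}

\begin{assumption}[Periodic operation]\label{a:orbit}
The set $\Pi$ consists of the points of a $p$-periodic orbit, and $\ell^\star$ is the average of $\ell$ over one period.
\end{assumption}

\begin{assumption}[Local controllability]\label{a:ctrb}
There are $\kappa>0$, $M\ge1$, and $\alpha_c\in\Kinf$ with the following property.
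If $x,y\in\X$ lie within distance $\kappa$ of the same point of $\Pi_\X$, then some $M$-step trajectory leads from $x$ to $y$ and satisfies $d(z_k)\le\alpha_c(\max\{d(x),d(y)\})$ throughout.
\end{assumption}

\begin{assumption}[Reachability]\label{a:reach}
There is $M'$ such that every state can be steered into $\{x\in\X:d(x)\le\kappa\}$ in at most $M'$ steps.
\end{assumption}

These are the assumptions on the problem made in \cite{SBMA24}, except that $\lambda$ need not be continuous.
Under Assumption~\ref{a:orbit}, summation over one period shows $\tl=0$ on $\Pi$, and we add a constant to $\lambda$ so that $\sum_{j=0}^{p-1}\lambda(\Pi_\X(j))=0$.
Let $h(x)$ be the infimum of the rotated costs of all infinite trajectories from $x$.
It is bounded, since $\Pi_\X$ can be reached in $M+M'$ steps. We set
\[
\bar\lambda=\sup|\lambda|,\qquad \hat\ell=\sup\nolimits_\F\tl,\qquad H=\sup h,\qquad C_0=H+2\bar\lambda+1.
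\]

\subsection{Discounted Economic MPC}
A \emph{discount} with horizon $N\ge1$ is a non-increasing sequence $b=(b_k)_{k\ge0}$ with $b_0=1$ and $b_k=0$ for $k\ge N$.
Its \emph{decrements} $w_k=b_{k-1}-b_k$, $k\ge1$, are non-negative and sum to one. We put $w_0=0$.
An infinite trajectory is called \emph{optimal} if it minimizes $\sum_{k<N}b_k\ell(z_k)$ among all trajectories from $x_0$.
Optimal trajectories exist by Assumption~\ref{a:cont} and because every state starts an infinite trajectory.
A \emph{closed loop} is a trajectory $z(t)=(x(t),u(t))$ in which every $z(t)$ is the first pair of an optimal trajectory.
All results hold for any choice among the minimizers.

Summation by parts gives
\begin{equation}\label{eq:J}
\lambda(x_0)+\sum_{k\ge0}b_k\big(\ell(z_k)-\ell^\star\big)=\sum_{k\ge0}b_k\tl_k+\sum_{k\ge1}w_k\lambda(x_k)=:\J(z).
\end{equation}
Hence the optimal trajectories are the minimizers of $\J$, and they satisfy
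\begin{equation}\label{eq:C0}
\sum_{k\ge0}b_k\tl_k\le H+2\bar\lambda\le C_0.
\end{equation}
We measure a discount by three quantities:
\[
G_b(\rho)=\sum_{k\ge1}w_k\rho^k,\qquad
D_p(b)=\max_{I,j}\Big|\sum_{k\in I}w_k\big(\one\{k\equiv j\}-\tfrac1p\big)\Big|,\qquad
A(b)=\sum_{k\ge0}|w_{k+1}-w_k|.
\]
Here $\rho\in(0,1)$, and the maximum is over all intervals $I$ of positive integers and all residues $j$.
The generating function $G_b$ is small when the early weights are close to one, since for all $K\geq 0$
\begin{equation}\label{eq:G}
G_b(\rho)=(1-\rho)\sum_{k\ge1}\rho^k(1-b_k),\qquad \rho^K(1-b_K)\le G_b(\rho)\le1-b_K+\rho^K.
\end{equation}
The discrepancy $D_p$ measures the imbalance between the phases, and $D_1=0$.
The variation $A$ is modeled on the total variation of weights used in dynamic programming by Renault \cite{R14}.
We have $w_k\le A(b)/2\le1$.
Moreover, $D_p(b)\le A(b)$ by summation by parts, because the sums of $\one\{k\equiv j\}-1/p$ over intervals have modulus at most one.

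\begin{example}[Discounts]\label{ex:disc}
By a \emph{discount function} we mean a non-increasing, absolutely continuous $\beta:[0,1]\to[0,1]$ with $\beta(0)=1$ and $\beta(1)=0$.
It defines the discounts $b^N_k=\beta(\min\{k/N,1\})$.
Extending $\beta'$ by zero, we obtain
$A(b^N)\le\|\beta'(\cdot+1/N)-\beta'\|_{L^1(\R)}\to0$
by continuity of translations in $L^1$.
This covers all discounts admitted in \cite{SBMA24}.
The \emph{taper} of length $L\in\I_{[1,N]}$ is given by $b_k=\min\{1,(N-k)/L\}$ for $k\le N$.
It satisfies $A(b)=2/L$ and $G_b(\rho)\le\rho^{N-L}$. For $L=1$ it is the undiscounted scheme.
\end{example}

\section{Main results}\label{s:main}
We are interested in estimates of the form
\begin{equation}\label{eq:pas}
d(z(t))\le\max\big\{\gamma\big(d(x(0)),t\big),\,\varepsilon\big\}\qquad\text{for all closed loops and all }t\ge0.
\end{equation}
Our first theorem shows that the discrepancy need not vanish for the radius $\varepsilon$ to vanish.

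\begin{theorem}[Practical asymptotic stability]\label{thm:main}
Let Assumptions~\ref{a:cont}--\ref{a:reach} hold with a minimal orbit.
Then there are $D_0>0$, $\gamma\in\KL$, and $\chi\in\Kinf$ such that, for every horizon and every discount $b$ with $D_p(b)\le D_0$, estimate \eqref{eq:pas} holds with $\varepsilon=\chi(G_b(1/2))$, and every closed loop satisfies $\Jav\le\ell^\star+\varepsilon$.
\end{theorem}

\begin{proof}
We use $h$ as a common Lyapunov function for all discounts.
For the discounts of \cite{SBMA24}, this function was identified in \cite{MSMA25} as the limit of the rotated value functions.
We need two lemmas, whose proofs are in Appendix~\ref{app}.
The first is a version of the standard practical Lyapunov argument (cf.\ \cite[Theorem~2.4]{GS14}).

\begin{lemma}[Lyapunov estimate]\label{lem:lyap}
Let Assumption~\ref{a:diss} hold and let $\oa\in\Kinf$.
There are $\gamma\in\KL$ and $\chi_1\in\Kinf$, depending only on $\ua$ and $\oa$, with the following property.
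Suppose that $\delta>0$, that $0\le W(x)\le\oa(d(x))$ on $\X$, and that all closed loops satisfy
$W(x(t+1))-W(x(t))\le-\frac12\tl(z(t))+\delta$.
Then \eqref{eq:pas} holds with $\varepsilon=\chi_1(\delta)$, and $\Jav\le\ell^\star+2\delta$.
\end{lemma}

\begin{lemma}[Decrease]\label{lem:dec}
Under the assumptions of Theorem~\ref{thm:main}, there are $D_0>0$ and $\oa,\chi_0\in\Kinf$ such that $h(x)\le\oa(d(x))$ on $\X$ and, if $D_p(b)\le D_0$, every optimal trajectory satisfies
\begin{equation}\label{eq:dec}
h(x_1)-h(x_0)\le-\tfrac12\tl_0+\chi_0\big(G_b(1/2)\big).
\end{equation}
\end{lemma}

Apply Lemma~\ref{lem:lyap} with $W=h$ and take $\chi=\chi_1\circ\chi_0+2\chi_0$.
\end{proof}

The threshold $D_0$ depends on the problem.
If the same discounts are to work for all problems of a given period, the discrepancy does have to vanish.

\begin{theorem}[Characterization of stabilizing discounts]\label{thm:iff}
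Let $p\ge1$, and let $b^N$ be a discount with horizon $N$ for each $N\ge1$. Consider the condition
\begin{equation}\label{eq:cond}
\lim_{N\to\infty}b^N_k=1\ \text{ for every }k,\qquad\text{and}\qquad\lim_{N\to\infty}D_p(b^N)=0.
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:cond} holds, then for every problem satisfying Assumptions~\ref{a:cont}--\ref{a:reach} with a minimal $p$-periodic orbit there are $\gamma\in\KL$ and $\varepsilon\in\mathcal L$ such that \eqref{eq:pas} holds for all $b^N$ with radius $\varepsilon(N)$.
\item[(b)] If \eqref{eq:cond} fails, then there are such a problem with continuous $\lambda$, an initial state, and $\varepsilon_0>0$ such that, for infinitely many $N$, every closed loop from this state satisfies $d(z(t))\ge\varepsilon_0$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:G} we have $G_{b^N}(1/2)\to0$, and Theorem~\ref{thm:main} applies to all but finitely many $N$.
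For the remaining $N$, use the diameter of $\X\times\U$ as radius. Then pass to a non-increasing majorant with limit zero.

(b) If $b^N_k\not\to1$ for some $k$, then $G_{b^N}(\rho)\not\to0$ by \eqref{eq:G}, and Example~\ref{ex:sharp} below is the required problem.
We may therefore assume that $b^N_k\to1$ for all $k$ and $\limsup_N D_p(b^N)>0$. In particular $p\ge2$.

Consider sequences $y=(y_k)_{k\ge0}$ of residues modulo $p$, and say that $y$ \emph{jumps} at time $k$ if $y_{k+1}\not\equiv y_k+1$.
With $g(i)=\one\{i\equiv0\}-1/p$, define for $c>0$
\[
R_N(y)=\sum_{k\ge0}b^N_k\one\{y\text{ jumps at time }k\},\qquad
F^i_N(c)=\min_{y:\,y_0\equiv i}\Big(cR_N(y)+\sum_{k\ge1}w^N_kg(y_k)\Big).
\]
The next lemma, proved in Appendix~\ref{app}, says that some price of a jump makes the imbalance of the discount visible at time zero.

\begin{lemma}[Preferred phase]\label{lem:phase}
If $\limsup_N D_p(b^N)>0$, then there are $c,a>0$ and residues $i,j$ such that $F^i_N(c)+(p+1)a\le F^j_N(c)$ for infinitely many $N$.
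\end{lemma}

We add a waiting state, following the idea of \cite[Example~4]{MG16}.
Identify the residues with $\U=\I_{[0,p-1]}$ and let $\X=\U\cup\{-1\}$.
For $x\ge0$ set $f(x,u)=u$, $\tl(x,u)=c\one\{u\not\equiv x+1\}$, and $\lambda(x)=g(x)$.
Set $f(-1,0)=-1$, let $f(-1,u)$ be the residue of $j+1$ for $u\ne0$, and put $\tl(-1,u)=a$ and $\lambda(-1)=0$.
With $\ell=\tl-\lambda+\lambda\circ f$ and $\ell^\star=0$, Assumptions~\ref{a:cont}--\ref{a:reach} hold for the minimal orbit through $0,1,\dots,p-1$, with $\kappa=1/2$ and $M=p$.

A trajectory that leaves $-1$ at once has $\J\ge F^j_N(c)$, as one sees by replacing its initial state by $j$.
On the other hand, let $y$ attain $F^i_N(c)$ and choose $m\in\I_{[1,p]}$ with $i+m\equiv j+1$.
Stay at $-1$ up to time $m-1$, arrive at $i+m$ at time $m$, and follow $y$ from time $m+1$ on.
If this requires a jump at time $m$, then $y$ itself jumps at some time $k\le m$, at cost $cb^N_k\ge cb^N_m$.
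The storage terms up to time $m$ differ from those of $y$ by at most $2(1-b^N_p)$ in total.
This trajectory thus has
\[
\J\le pa+F^i_N(c)+2(1-b^N_p),
\]
which is less than $F^j_N(c)$ for infinitely many $N$.
For these $N$, every closed loop from $-1$ stays at $-1$.
\end{proof}

\begin{remark}
Condition \eqref{eq:cond} holds for every $p$ if $A(b^N)\to0$, so (a) contains \cite[Theorem~1]{SBMA24}.
The failing discount in \cite[Example~1]{SBMA24} has nonzero decrements only at odd times, whence $D_2=1/2$.
Being sampled from one continuous function is neither necessary nor sufficient.
Tapers of length $\lceil\sqrt N\,\rceil$ satisfy \eqref{eq:cond}.
If instead $1-\beta$ is the Cantor function and $N=3^n$, then $w_k\ne0$ only if all ternary digits of $k-1$ are even, and again $D_2=1/2$.
\end{remark}

Rates require quantitative information on the problem.
Let $\pi(x)$ denote a fixed choice of a nearest point of $\Pi_\X$ to $x$.

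\begin{assumption}[Growth and cost controllability]\label{a:growth}
There are $s>1$ and $c_1,L_\lambda,B,r_0>0$ such that $\tl(z)\ge c_1d(z)^s$ on $\F$ and $|\lambda(x)-\lambda(\pi(x))|\le L_\lambda d(x)$ on $\X$.
Further, for each $z=(x,u)\in\F$ with $\tl(z)\le r_0$, there are $M$-step trajectories from $x$ to $\pi(x)$ and from $\pi(x)$ to $x$, each with rotated cost at most $B\tl(z)$.
\end{assumption}

\begin{remark}\label{rem:growth}
Given Assumptions~\ref{a:cont}--\ref{a:reach}, it suffices that $\ell$ is Lipschitz, $\alpha_c$ is linear, and $c_1d(z)^s\le\tl(z)\le c_2d(z)^s$ near $\Pi$ for some $c_1,c_2>0$.
Indeed, the trajectories of Assumption~\ref{a:ctrb} then cost at most $Mc_2\alpha_c(d(x))^s$ for small $d(x)$, and the bound on $\lambda$ near $\Pi_\X$ follows from \eqref{eq:lam} in the appendix.
The two pointwise bounds extend to $\F$ and $\X$ with other constants by Assumptions~\ref{a:cont} and~\ref{a:diss}.
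Quadratic growth is the case $s=2$.
No differentiability, convexity, or uniqueness of minimizers is needed.
\end{remark}

\begin{theorem}[Convergence rate]\label{thm:rate}
Let Assumptions~\ref{a:cont}--\ref{a:growth} hold with a minimal orbit.
Then there are $D_0,C>0$ and $\rho\in(0,1)$ such that, for every horizon and every discount $b$ with $D_p(b)\le D_0$, all closed loops satisfy
\begin{equation}\label{eq:rate}
d(z(t))\le C\max\big\{\rho^t\,h(x(0))^{1/s},\ G_b(\rho)^{1/(s-1)}\big\},\qquad
\Jav-\ell^\star\le C\,G_b(\rho)^{s/(s-1)}.
\end{equation}
Conversely, for all $p\geq1$, $s>1$, and $\rho\in(0,1)$ there is such a problem in which, for every discount,
$d(z(t))\ge G_b(\rho)^{1/(s-1)}$ for all $t$ and $\Jav-\ell^\star\ge\frac1sG_b(\rho)^{s/(s-1)}$.
\end{theorem}

\begin{proof}
Write $s'=s/(s-1)$. Appendix~\ref{app} proves the following refinement of Lemma~\ref{lem:dec}.

\begin{lemma}[Quantitative decrease]\label{lem:quant}
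Under the assumptions of Theorem~\ref{thm:rate}, there are $C'>0$ and $\rho\in(0,1)$ such that, if $D_p(b)\le D_0$ with $D_0$ from Lemma~\ref{lem:dec}, every optimal trajectory satisfies
\begin{equation}\label{eq:quant}
h(x_1)-h(x_0)\le-\tfrac14\tl_0+C'G_b(\rho)^{s'}.
\end{equation}
\end{lemma}

Assumption~\ref{a:growth} gives $h(x)\le B'\tl(x,u)$ on $\F$ with $B'=\max\{1,B,H/r_0\}$.
Put $\delta=C'G_b(\rho)^{s'}$. Then \eqref{eq:quant} implies
\[
h(x(t))\le\big(1-\tfrac1{4B'}\big)^th(x(0))+4B'\delta,\qquad c_1d(z(t))^s\le4h(x(t))+4\delta.
\]
Summing \eqref{eq:quant} along the closed loop gives $\Jav-\ell^\star\le4\delta$.
Since $G_b$ is increasing, \eqref{eq:rate} follows after enlarging $\rho$ so that $\rho^s\ge1-1/(4B')$.
The converse is Example~\ref{ex:sharp}.
\end{proof}

We call $\sup(\Jav-\ell^\star)$, taken over all closed loops, the \emph{loss}.
In the upper bounds below, the radius in \eqref{eq:rate} obeys the $s$-th root of the bound on the loss.

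\begin{corollary}[Rates for specific discounts]\label{cor:rates}
Fix $p\geq1$ and $s>1$, and consider the problems satisfying Assumptions~\ref{a:cont}--\ref{a:growth} with a minimal $p$-periodic orbit.
Let $\beta$ be a discount function as in Example~\ref{ex:disc}.
\begin{enumerate}
\item[(a)] If $1-\beta(\xi)=O(\xi^q)$ as $\xi\to0$ for some $q>0$, the loss is $O(N^{-qs/(s-1)})$.
If also $\liminf_{\xi\to0}(1-\beta(\xi))/\xi^q>0$, some problem attains this order.
\item[(b)] The loss decays exponentially in $N$ for every problem if and only if $\beta=1$ on $[0,\xi_0]$ for some $\xi_0>0$.
\item[(c)] With $D_0$ and $\rho$ from Theorem~\ref{thm:rate}, a taper of fixed length $L\ge2/D_0$ has loss $O(\rho^{Ns/(s-1)})$.
The problem-independent choice $L=\lceil\sqrt N\,\rceil$ has loss $O(\rho^{(N-\sqrt N)s/(s-1)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case $D_p\le D_0$ for large $N$ by Example~\ref{ex:disc}, so it remains to estimate $G_b$ and to use both parts of Theorem~\ref{thm:rate}.
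In (a), \eqref{eq:G} gives $\rho(1-\beta(1/N))\le G_b(\rho)=O(N^{-q}\sum_kk^q\rho^k)$.
In (b), $\beta=1$ on $[0,\xi_0]$ gives $G_b(\rho)\le\rho^{\xi_0N}$.
Otherwise $1-\beta(\xi)>0$ and $G_b(\rho)\ge(1-\beta(\xi))\rho^{\xi N+1}$ for every $\xi\in(0,1)$, which excludes exponential decay.
For (c), use $G_b(\rho)\le\rho^{N-L}$.
\end{proof}

Finally, we drop periodicity and replace Assumptions~\ref{a:orbit}--\ref{a:reach} by the following condition.

\begin{assumption}[Cheap connections]\label{a:conn}
The set $\Pi_\X$ can be reached from every state in a bounded number of steps.
For every $\eta>0$ there are $\sigma>0$ and $n\geq1$ such that, for all $x,y\in\X$ with $d(x),d(y)\le\sigma$, some trajectory with between $1$ and $n$ steps and rotated cost at most $\eta$ leads from $x$ to $y$.
\end{assumption}

Concatenating loops with summable costs shows $h=0$ on $\Pi_\X$.
Thus $h$ is again bounded, $\ell^\star$ is the best average performance, and \eqref{eq:J} and \eqref{eq:C0} remain valid.

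\begin{theorem}[General optimal sets]\label{thm:sets}
Let Assumptions~\ref{a:cont}, \ref{a:diss}, and~\ref{a:conn} hold.
Then there are $\gamma\in\KL$, $\chi\in\Kinf$, and $C>0$ such that, for every discount $b$, estimate \eqref{eq:pas} holds with $\varepsilon=\chi(A(b))$, and the loss is at most $C\sqrt{A(b)}$.
In particular, this is true under Assumptions~\ref{a:cont}--\ref{a:reach}, whether or not the orbit is minimal.
\end{theorem}

\begin{proof}
Let $V_b(x)$ be the minimum of $\J$ over the trajectories from $x$, and let $W_b=V_b-\inf V_b$. Then $0\le W_b\le C_0$.
Put $\theta=\sqrt{A(b)/2}\in(0,1]$ and $\delta=(C_0+2\hat\ell+2\bar\lambda)\theta$.
A trajectory $z$ and its shift $z^+=(z_{k+1})_{k\ge0}$ satisfy
\[
\tl_0+\J(z^+)-\J(z)=\sum_{k\ge1}w_k\tl_k+\sum_{k\ge1}(w_{k-1}-w_k)\lambda(x_k).
\]
The first sum is non-negative, and the second has modulus at most $2\bar\lambda\theta^2$.
Choosing $z^+$ optimal gives
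\begin{equation}\label{eq:B1}
W_b(x)\le\tl(x,u)+W_b(f(x,u))+\delta\qquad\text{for all }(x,u)\in\F.
\end{equation}
Now let $z$ be optimal and let $T$ be the last index with $b_T\ge\theta$.
From $w_k\le\theta^2$ and \eqref{eq:C0} we obtain $\sum_{k\le T}w_k\tl_k\le C_0\theta$ and $\sum_{k>T}w_k=b_{T+1}+w_{T+1}\le2\theta$.
Hence every closed loop satisfies
\begin{equation}\label{eq:B2}
W_b(x(t+1))-W_b(x(t))\le-\tl(z(t))+\delta.
\end{equation}
Summation proves the bound on the loss.

Next we show that $W_b$ is small near $\Pi_\X$.
Given $\eta>0$, take $\sigma,n$ from Assumption~\ref{a:conn} and an integer $K\ge2C_0/\ua(\sigma)$. Suppose that $\delta\le C_0/K$.
Start a closed loop at a state with $W_b\le\eta$.
By \eqref{eq:B2}, $\sum_{t<K}\tl(z(t))\le2C_0$, so some $t<K$ has $d(x(t))\le\sigma$, and $W_b(x(t))\le\eta+K\delta$.
Connecting any $x$ with $d(x)\le\sigma$ to $x(t)$ and iterating \eqref{eq:B1} yields $W_b(x)\le2\eta+(K+n)\delta$.
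Therefore the bounded non-decreasing function $r\mapsto\sup\{W_b(x):d(x)\le r,\ A(b)\le r\}$ tends to zero as $r\to0$.
It has a majorant $\oa\in\Kinf$, and $W_b(x)\le\oa(d(x))+\oa(A(b))$ for all $x$ and $b$.
By \eqref{eq:B2}, Lemma~\ref{lem:lyap} applies to $W=\max\{W_b-\oa(A(b)),0\}$ with $\delta+\oa(A(b))$ in place of $\delta$. This proves \eqref{eq:pas}.

Under Assumptions~\ref{a:cont}--\ref{a:reach}, we can go from $x$ to $\pi(x)$, along the orbit to $\pi(y)$, and on to $y$.
By Lemma~\ref{lem:local}(c) in the appendix, this verifies Assumption~\ref{a:conn} with $n=2M+p$.
\end{proof}

\begin{remark}
Together with Example~\ref{ex:disc}, Theorem~\ref{thm:sets} proves the conjecture in \cite[Remark~2]{SBMA24} and adds stability of the set $\Pi$ to it.
It also covers quasi-periodic operation.
For instance, let $f(x,u)=Qx+u$ with a planar rotation $Q$, $\|x\|\le2$, $\|u\|\le1$, a continuous $\lambda$, and $\tl=(\|x\|-1)^2+\|u\|^2$.
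Any two points of the unit circle are joined in $n$ steps at rotated cost $O(1/n)$, and Assumption~\ref{a:conn} follows.
\end{remark}

\section{Examples}\label{s:ex}
The first example supplies the lower bounds used above. The second compares the form of \eqref{eq:rate} with the simulations in \cite{SBMA24}.

\begin{example}[Periodic orbit]\label{ex:sharp}
Fix $p\ge1$, $s>1$, and $\rho\in(0,1)$.
The state is $x=(j,y)$ with $j\in\I_{[0,p-1]}$ and $|y|\le1/(1-\rho)$, the input satisfies $|u|\le1$, and
\[
j^+=(j+1)\bmod p,\qquad y^+=\rho y+u,\qquad \ell(x,u)=\tfrac1s|u|^s+y-y^+.
\]
All inputs are feasible. Let $\Pi$ be the minimal $p$-periodic orbit with $y=u=0$, so that $\ell^\star=0$.
Take $\lambda(x)=-y+e|y|^s$ with $e=(1-\rho)^{s-1}/(2s)$.
Convexity gives $|y^+|^s\le\rho|y|^s+(1-\rho)^{1-s}|u|^s$, and thus
\[
e(1-\rho)|y|^s+\tfrac1{2s}|u|^s\le\tl(x,u)\le e|y|^s+\tfrac1s|u|^s.
\]
Assumption~\ref{a:ctrb} holds with $\kappa=1/2$, $M=p$, and $\alpha_c(r)=3r$: move $y$ to its target in one step and hold it there.
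The input $u=0$ gives Assumption~\ref{a:reach}, and Remark~\ref{rem:growth} gives Assumption~\ref{a:growth}.

The discounted cost equals $y_0+\frac1s\sum_kb_k|u_k|^s-\sum_kw_ky_k$.
It is separable in the inputs, and the part that depends on $u_0$ is $\frac1s|u_0|^s-u_0G_b(\rho)/\rho$.
Since $G_b(\rho)\le\rho$, every closed loop satisfies
\[
u(t)=\big(G_b(\rho)/\rho\big)^{1/(s-1)}\ \text{ for all }t,\qquad \Jav-\ell^\star=\tfrac1s\big(G_b(\rho)/\rho\big)^{s/(s-1)}.
\]
Moreover, $d(z(t))\ge|u(t)|$.
\end{example}

\begin{example}[Economic growth]
The model $x^+=u$, $\ell(x,u)=-\log(5x^a-u)$ with $a=0.34$ was simulated in \cite{SBMA24}.
We omit its box constraints, so this calculation is an illustration and not an application of the theorems.
With $u_k=5v_kx_k^a$, the discounted cost separates in the fractions $v_k$.
The part that depends on $v_0$ is $-\log(1-v_0)-(\sum_{k\ge1}b_ka^k)\log v_0$.
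Writing $G=G_b(a)$, we find $v_0=(a-G)/(1-G)$, and the loss is
\[
-\log\frac{1-v_0}{1-a}-\frac a{1-a}\log\frac{v_0}a=\frac{G^2}{2a}+O(G^3).
\]
This has the form \eqref{eq:rate} with $s=2$. Its leading term is close to the values plotted in \cite[Fig.~2]{SBMA24}:
\begin{center}
\begin{tabular}{lccc}
$\beta(\xi)$ & $N$ & $G^2/(2a)$ & loss in \cite{SBMA24}\\\hline
$1-\xi$ & $40$ & $2.44\cdot10^{-4}$ & $2.52\cdot10^{-4}$\\
$1-\xi^2$ & $40$ & $6.28\cdot10^{-7}$ & $6.29\cdot10^{-7}$\\
$\min\{1,2-2\xi\}$ & $20$ & $1.66\cdot10^{-12}$ & $1.66\cdot10^{-12}$
\end{tabular}
\end{center}
\end{example}

\section{Conclusion and outlook}\label{s:concl}
For minimal periodic orbits under the standard dissipativity and controllability assumptions, condition \eqref{eq:cond} describes all non-increasing weights that guarantee practical asymptotic stability.
The discrepancy has to be small enough to rule out waiting for a preferred phase, and the accuracy is then controlled by the early weights.
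This suggests leaving most of the horizon undiscounted and ending it with a slowly growing taper, which converges exponentially under Assumption~\ref{a:growth} without knowledge of the period.
Our necessity statements concern the whole problem class, and an individual problem may tolerate further discounts.
We have not identified the best constants $D_0$ and $\rho$ for a given problem.
For non-minimal orbits and general optimal sets, we have only a sufficient condition, and sharp rates remain to be found.

\appendix
\section{Proof of Lemmas~\ref{lem:lyap}--\ref{lem:quant}}\label{app}
We begin with two auxiliary results. Lemma~\ref{lem:local} describes the problem near the orbit, and Lemma~\ref{lem:lock} shows that optimal trajectories which start near it keep their phase.
For a minimal orbit, the \emph{phase} $\phi(x)$ is defined by $\pi(x)=\Pi_\X(\phi(x))$.

\begin{lemma}[Local structure]\label{lem:local}
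Let Assumptions~\ref{a:cont}--\ref{a:reach} hold. There are $\sigma_0>0$ and $\oa\in\Kinf$ such that:
\begin{enumerate}
\item[(a)] If the orbit is minimal, then $\phi(f(z))\equiv\phi(x)+1$ for all $z=(x,u)\in\F$ with $d(z)\le\sigma_0$, and $p$ divides $M$.
\item[(b)] Both $|\lambda(x)-\lambda(\pi(x))|$ and $h(x)$ are at most $\oa(d(x))$ for all $x\in\X$.
\item[(c)] If $\pi(x)=\pi(y)$ and $d(x),d(y)\le\sigma\le\kappa$, some $M$-step trajectory from $x$ to $y$ has rotated cost at most $\oa(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Pi$ is finite and $f$ is continuous, there is $\sigma_0>0$ with the following property (cf.\ \cite[Lemma~15]{MG16}).
If $z=(x,u)\in\F$ and $d(z)\le\sigma_0$, then the nearest point $\hat z\in\Pi$ has state $\pi(x)$, and $f(\hat z)=\pi(f(z))$.
This gives the first claim of (a). The second follows from Assumption~\ref{a:ctrb} with $x=y\in\Pi_\X$.

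Let $d(x)\le\kappa$ and $\alpha_c(d(x))\le\sigma_0$.
The trajectories of Assumption~\ref{a:ctrb} from $x$ to $\pi(x)$ and from $\pi(x)$ to $x$ are mapped by $z\mapsto\hat z$ to closed trajectories in $\Pi$.
Along the latter, $\ell-\ell^\star$ sums to zero because $\tl=0$ on $\Pi$.
Summing $\tl\ge0$ along each of the former therefore gives
\begin{equation}\label{eq:lam}
|\lambda(x)-\lambda(\pi(x))|\le M\,\omega_\ell\big(\alpha_c(d(x))\big),
\end{equation}
where $\omega_\ell$ is the modulus of continuity of $\ell$.
Hence $\lambda$ is continuous at the points of $\Pi_\X$, and $\tl(z)\to0$ as $d(z)\to0$.
The costs of the trajectories of Assumption~\ref{a:ctrb} in (c) thus tend to zero uniformly as $\sigma\to0$, and so does $h(x)$ as $d(x)\to0$.
All these quantities are bounded, so they have a common $\Kinf$ majorant.
\end{proof}

\begin{lemma}[Phase locking]\label{lem:lock}
Under the assumptions of Theorem~\ref{thm:main}, there are $\eta\in(0,1]$ and $D_0>0$ such that, if $D_p(b)\le D_0$, every optimal trajectory has the following properties.
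\begin{enumerate}
\item[(a)] If $p\ge2$, then $\sum_kb_k\tl_k\le h(x_0)+\eta$.
\item[(b)] If $\tl_0\le2\eta$, then $h(x_0)+\eta\le\ua(\sigma_0)/2$, and $\phi(x_k)\equiv\phi(x_0)+k$ whenever $b_k\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\eta$ with $\oa(\ua^{-1}(2\eta))+\eta\le\ua(\sigma_0)/2$.
This gives the first claim of (b), and nothing else has to be shown for $p=1$.
Let $p\ge2$ and $D=D_p(b)$. One-point intervals show $w_k\le2D$.

We first prove an averaging estimate in the spirit of \cite[Lemma~4]{SBMA24}.
Consider any trajectory with $\sum_kb_k\tl_k\le C_0$.
Let $\theta\in(0,1)$ and $\sigma\in(0,\sigma_0]$, and let $T$ be the last index with $b_T\ge\theta$.
Then $\sum_{k>T}w_k=b_T\le\theta+2D$.
At most $n=C_0/(\theta\ua(\sigma))$ indices in $\I_{[1,T]}$ have $d(z_k)>\sigma$.
The others form at most $n+1$ intervals $I$, on each of which $\phi(x_k)-k$ is constant modulo $p$.
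Since $\lambda$ has mean zero on the orbit, $|\sum_{k\in I}w_k\lambda(\pi(x_k))|\le p\bar\lambda D$.
Adding up and using Lemma~\ref{lem:local}(b), we obtain
\[
\Big|\sum_{k\ge1}w_k\lambda(x_k)\Big|\le\oa(\sigma)+\bar\lambda\theta+(n+1)(p+2)\bar\lambda D.
\]
Choose first $\sigma$ and $\theta$, and then $D_0$, so that the right-hand side is at most $\eta/2$ for $D\le D_0$.

The estimate applies to the optimal trajectory by \eqref{eq:C0}, and to every trajectory from $x_0$ with rotated cost at most $h(x_0)+1$.
Comparing their values of $\J$ and taking the infimum proves (a).
If $\tl_0\le2\eta$ and $b_k\ge1/2$, then (a) gives $\tl_k\le\ua(\sigma_0)$, hence $d(z_k)\le\sigma_0$.
Lemma~\ref{lem:local}(a) now proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
Let $v_t=W(x(t))$, $\psi=\frac12\ua\circ\oa^{-1}$, and $\nu=\psi^{-1}(2\delta)$.
Then $v_{t+1}\le v_t-\psi(v_t)+\delta$.
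If $v_t\le\nu$, then $v_{t+1}\le\nu+\delta$. If $v_t>\nu$, then $v_{t+1}\le v_t-\psi(v_t)/2$.
Thus the interval $[0,\nu+\delta]$ is never left, and $v_t>\nu+\delta$ implies $v_t+t\psi(v_t)/2\le v_0$.
Let $\gamma_0(\cdot,t)$ be the inverse of $v\mapsto v+t\psi(v)/2$.
Then $\gamma_0\in\KL$ and $v_t\le\max\{\gamma_0(v_0,t),\nu+\delta\}$.
Since $\ua(d(z(t)))\le2v_t+2\delta$, we may take
\[
\gamma(r,t)=\ua^{-1}\big(4\gamma_0(\oa(r),t)\big),\qquad\chi_1(\delta)=\ua^{-1}\big(4\psi^{-1}(2\delta)+4\delta\big).
\]
The bound on $\Jav$ follows by summing the decrease inequality, as $\lambda$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Take $\oa$, $\eta$, and $D_0$ from Lemmas~\ref{lem:local} and~\ref{lem:lock}.
Let $K\ge1/\eta$ be any integer with $\sigma_K:=\ua^{-1}(3C_0/K)\le\kappa$. We claim that
\begin{equation}\label{eq:K}
h(x_1)-h(x_0)+\tfrac12\tl_0\le\tfrac1K+2\oa(\sigma_K)+(3C_0+\hat\ell)(1-b_{K+M}).
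\end{equation}
The left-hand side is at most $H+\hat\ell/2$, so we may assume $b_{K+M}\ge1/2$.
Then $\sum_{k\le K+M}\tl_k\le2C_0$.
Let $\bar z$ be an infinite trajectory from $x_0$ with rotated cost at most $h(x_0)+1/K\le C_0$.
There is $n\in\I_{[0,K-1]}$ such that, with $m=n+M$, we have $\tl(\bar z_n)+\tl_m\le3C_0/K$.
In particular, $d(\bar x_n),d(x_m)\le\sigma_K$.

Suppose first that $p=1$ or $\tl_0\le2\eta$. Then $\pi(\bar x_n)=\pi(x_m)$.
For $p=1$ this is trivial.
Otherwise Lemma~\ref{lem:lock}(b) shows that $\phi(x_m)\equiv\phi(x_0)+m$ and that $\bar z$ costs at most $\ua(\sigma_0)$, so Lemma~\ref{lem:local}(a) gives $\phi(\bar x_n)\equiv\phi(x_0)+n\equiv\phi(x_m)$.
We can therefore follow $\bar z$ up to $\bar x_n$, pass to $x_m$ by Lemma~\ref{lem:local}(c), and continue with the optimal trajectory.
The two values of $\J$ have the same terms from time $m$ on, so optimality gives
\[
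\sum_{k<m}b_k\tl_k\le h(x_0)+\tfrac1K+\oa(\sigma_K)+2\bar\lambda(1-b_m).
\]
If instead $p\ge2$ and $\tl_0>2\eta$, then Lemma~\ref{lem:lock}(a) gives $\sum_{k<m}b_k\tl_k\le h(x_0)+\tl_0/2$.
In both cases, \eqref{eq:K} follows from
\[
\tl_0+h(x_1)\le\sum_{k<m}\tl_k+h(x_m)\le\sum_{k<m}b_k\tl_k+2C_0(1-b_m)+\oa(\sigma_K).
\]
By \eqref{eq:G} and \eqref{eq:K}, inequality \eqref{eq:dec} holds with
\[
\chi_0(r)=r+\inf_K\big(\tfrac1K+2\oa(\sigma_K)+(3C_0+\hat\ell)2^{K+M}r\big).
\]
The infimum is concave and non-decreasing in $r$ and tends to zero as $r\to0$. Hence $\chi_0\in\Kinf$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Pass to a subsequence with $D_p(b^N)\ge D>0$.
The functions $F^i_N$ are concave and non-decreasing on $(0,\infty)$ with values in $[-1,1]$.
By Helly's selection theorem, we may assume that they converge pointwise to concave functions $F^i$.
It suffices to show that these are not all equal. Suppose that $F^i=F$ for all $i$.

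For every interval $I$, the $p$ numbers $\sum_{k\in I}w^N_kg(k-j)$ sum to zero.
By the definition of $D_p$, one of them is therefore at most $-D/p$ for some $I$.
Put $y_k\equiv k-j$ on this interval.
Before and after $I$, use sequences of the same form, with shifts chosen so that their contributions are non-positive.
The resulting sequence jumps at most twice, so $\min_iF^i_N(c)\le2c-D/p$.
Hence we can fix $c>0$ at which $F$ is differentiable and $F(c)<0$.

If $y$ attains $F^i_N(c)$, then $F^i_N(c')\le F^i_N(c)+(c'-c)R_N(y)$ for all $c'>0$. Thus, for $0<\tau<c$,
\[
\frac{F^i_N(c+\tau)-F^i_N(c)}{\tau}\le R_N(y)\le\frac{F^i_N(c)-F^i_N(c-\tau)}{\tau}.
\]
It follows that $R_N(y)\to F'(c)$, uniformly over all $i$ and all minimizers $y$.

Let $m=m_N$ be the earliest time at which any minimizer, for any $i$, jumps.
It exists because a jump at time $N$ is free.
Let $y$ be a minimizer that jumps at time $m$, define $j$ by $y_{m+1}\equiv j+m+1$, and let $y'$ attain $F^j_N(c)$.
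Then $y'_k\equiv j+k$ for $k\le m$.
The terms of the cost with $k\ge m+1$ sum to no more for $y$ than for $y'$, since otherwise $y$ could be improved by continuing with $y'$ from time $m+1$.
Consequently, the sequence $y''$ that equals $y'$ up to time $m$ and $y$ afterwards, and which does not jump at time $m$, also attains $F^j_N(c)$.
Now $b^N_m=R_N(y)-R_N(y'')\to0$.

No minimizer jumps before time $m$, so $F^i_N(c)\ge\sum_{k\le m}w^N_kg(i+k)-b^N_m$ for all $i$.
Averaging over $i$ and passing to the limit gives $F(c)\ge0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quant}]
Decreasing $r_0$ if necessary, we assume $r_0\le2\eta$ and $Br_0\le\ua(\sigma_0)$, with $\eta$ from Lemma~\ref{lem:lock}.
Then the phase advances by one in each step of any trajectory with rotated cost at most $Br_0$.
Let $T$ be the last index with $b_T\ge1/2$ and let $S_m=\sum_{k\le m}\tl_k$, so that $S_T\le2C_0$.
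In Steps 1--3 we assume $\tl_0\le r_0$.
Lemma~\ref{lem:lock}(b) then gives $\phi(x_k)\equiv\phi(x_0)+k$ for $k\le T$.
All constants below are independent of $b$ and of the trajectory.

\emph{Step 1: Comparison in equal phase.}
By Assumption~\ref{a:growth} and Young's inequality, for each $\tau>0$ there is $Y_\tau>0$ with
\[
w\,|\lambda(x)-\lambda(\pi(x))|\le\tau\tl(x,u)+\tfrac12Y_\tau w^{s'}\qquad\text{for all }(x,u)\in\F,\ w\ge0.
\]
Let $1\le m\le T$, and consider an $m$-step trajectory from $x_0$ to $x_m$ with rotated cost $S'$ whose phase advances by one in each step.
At each time it has the same value of $\pi$ as the optimal trajectory.
Substituting it for the first $m$ steps cannot decrease $\J$. Applying the last inequality to both trajectories therefore gives
\begin{equation}\label{eq:comp}
(b_m-\tau)S_{m-1}\le(1+\tau)S'+Y_\tau\sum_{k\le m}w_k^{s'}.
\end{equation}

\emph{Step 2: Late decrements have exponentially small influence.}
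Let $2M\le m\le T$.
If $\tl_m\le r_0$, go from $x_0$ to $\pi(x_0)$ in $M$ steps, follow the orbit for $m-2M$ steps, and go to $x_m$ in $M$ steps.
This is possible because $p$ divides $M$, so the middle part ends at $\pi(x_m)$.
By Assumption~\ref{a:growth}, \eqref{eq:comp} applies with $S'\le B(\tl_0+\tl_m)$, and we take $\tau=1/4$.
If $\tl_m>r_0$, then simply $S_m\le2C_0\tl_m/r_0$.
In both cases, for a constant $C_1\ge2$,
\[
S_m\le C_1\Big(\tl_0+\tl_m+\sum_{k\le m}w_k^{s'}\Big).
\]
We now use Widman's hole-filling device \cite{W71}; related iterations appear in the analysis of MPC in \cite{GR08}.
Inserting $\tl_m=S_m-S_{m-1}$ and setting $\theta=1-1/C_1\in[1/2,1)$ gives
\begin{equation}\label{eq:hole}
S_{m-1}\le\theta S_m+\tl_0+\sum_{k\le m}w_k^{s'}.
\end{equation}
Define $\rho=\theta^{1/s'}\ge1/2$ and $\Delta=G_b(\rho)^{s'}$.
Then $\sum_k\theta^kw_k^{s'}=\sum_k(\rho^kw_k)^{s'}\le\Delta$.
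Also $\theta^{T+1}\le2^{s'}\Delta$ by \eqref{eq:G} and $b_{T+1}<1/2$.
Iterating \eqref{eq:hole}, we find for $2M\le n\le T$
\begin{equation}\label{eq:Sn}
S_n\le\theta^{T-n}S_T+\sum_{m=n+1}^T\theta^{m-n-1}\Big(\tl_0+\sum_{k\le m}w_k^{s'}\Big)\le C_1\tl_0+C_2\theta^{-n}\Delta,
\end{equation}
where $C_2=(2^{s'+1}C_0+C_1)/\theta$.

\emph{Step 3: Comparison with $h$.}
Fix an integer $K\ge4$ with
\[
Br_0+2C_0\le Kr_0\qquad\text{and}\qquad1+(2+3B)(B+C_1)\le\tfrac34K.
\]
Put $K'=K+2M$ and fix $g_0\in(0,\rho^{K'}/K]$ with $\chi_0(g_0)\le r_0/4$.
Assume $G_b(\rho)\le g_0$. Then $b_{K'}\ge1-1/K$ by \eqref{eq:G}, and in particular $K'\le T$.

Assumption~\ref{a:growth} provides an infinite trajectory from $x_0$ with rotated cost at most $B\tl_0$.
Hence there is an infinite trajectory $\bar z$ from $x_0$ with rotated cost
$\bar S\le\min\{B\tl_0,\,h(x_0)+\tl_0/K\}$, also when $\tl_0=0$.
Let $E=\bar S+S_{K'}$.
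There is $n\in\I_{[0,K-1]}$ such that, with $m=n+2M$,
\[
\tl(\bar z_n)+\tl_m\le E/K\le r_0.
\]
Since $\bar S\le Br_0$, we have $\pi(\bar x_n)=\pi(x_m)$.
Follow $\bar z$ up to $\bar x_n$, and use Assumption~\ref{a:growth} to go to $\pi(x_m)$ and then to $x_m$.
This trajectory is admissible in Step 1, with $S'\le\bar S+BE/K$.
With $\tau=1/K$, inequality \eqref{eq:comp} yields
\[
S_{m-1}\le\bar S+(2+2B)E/K+Y_{1/K}\theta^{-K'}\Delta.
\]
Using $\tl_0+h(x_1)\le S_{m-1}+h(x_m)$ and $h(x_m)\le B\tl_m\le BE/K$, we arrive at
\[
\tl_0+h(x_1)\le h(x_0)+\frac{\tl_0+(2+3B)E}{K}+Y_{1/K}\theta^{-K'}\Delta.
\]
By \eqref{eq:Sn}, $E\le(B+C_1)\tl_0+C_2\theta^{-K'}\Delta$. The choice of $K$ now gives \eqref{eq:quant}.

\emph{Step 4: Remaining cases.}
If $G_b(\rho)\le g_0$ and $\tl_0>r_0$, then $\chi_0(G_b(1/2))\le\chi_0(g_0)\le\tl_0/4$, and \eqref{eq:quant} follows from \eqref{eq:dec}.
If $G_b(\rho)>g_0$, then \eqref{eq:quant} holds as soon as $C'\ge(H+\hat\ell)/g_0^{s'}$.
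\end{proof}

\end{document}
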